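\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mdframed}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks,linkcolor=red,citecolor=OliveGreen,urlcolor=black]{hyperref}

\allowdisplaybreaks[3]
\numberwithin{equation}{section}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\proofstep}[1]{$\textbf{#1}^{\circ}$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
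\newcommand{\cE}{\mathcal{E}}
\newcommand{\Simp}{\Delta_d}
\newcommand{\Hess}{\nabla^2\phi}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Every Regular Prox-Function Can Be Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that convex functions that are $L$-smooth relative to a prox-function $\phi$ on a convex body in $\R^n$ can be minimized to accuracy $\widetilde O(nLD/T^3)$ with $T$ first-order queries, where $D$ is the range of $\phi$. The body is arbitrary. The only assumption on $\phi$ is a one-sided bound on the growth of its Hessian along segments. It holds for classical and quantum entropies, for logarithmic and hyperbolic barriers, and whenever the Bregman divergence is jointly convex. Thus all these geometries admit acceleration over mirror descent after about $\sqrt n$ steps. The rate is optimal up to logarithmic factors, and the worst case is entropy on the simplex. In particular, the quadratic dimension in the non-acceleration theorem of Aguirre and Ostrovskii is necessary, and no other regular prox-function can lower it. Regularity cannot be dropped: for the hyperbolic entropy on the $\ell_1$-ball we prove an $\Omega(L/T)$ lower bound already in dimension $\widetilde O(T^{3/2})$.
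\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the first-order oracle complexity~\cite{NY83} of the problem
\begin{equation}
\min_{x\in X} f(x),
\end{equation}
where $X\subset\R^n$ is a convex body, i.e., a compact convex set with nonempty interior. Sets of lower dimension are viewed inside their affine hull; thus the simplex $\Simp\subset\R^d$ has $n=d-1$. A \emph{prox-function} is a continuous convex function $\phi:X\to\R$ that is $C^2$ on $\intr X$. Its \emph{range} is $\max_X\phi-\min_X\phi$, and its Bregman divergence is $D_\phi(x,u)=\phi(x)-\phi(u)-\ip{\nabla\phi(u)}{x-u}$.

\begin{definition}
The class $\Rel_\phi(L)$ consists of the continuous convex functions $f:X\to\R$ that are differentiable on $\intr X$ and satisfy
\begin{equation}
\label{eq:sandwich}
0\le f(x)-f(u)-\ip{\nabla f(u)}{x-u}\le LD_\phi(x,u)\qquad\forall (x,u)\in X\times\intr X.
\end{equation}
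\end{definition}

This is the relative smoothness of~\cite{BBT17,LFN18}. If $\phi$ has range $D$, mirror descent minimizes such functions at the rate $O(LD/T)$. Whether one can do better has been a main question about these classes since they were introduced. Dragomir, Taylor, d'Aspremont, and Bolte~\cite{DTAB22} showed that one cannot if $\phi$ is chosen adversarially along with $f$. Aguirre and Ostrovskii~\cite{AO26} asked what happens for a \emph{given} pair $(X,\phi)$. For the negative entropy $h(x)=\sum_i (x)_i\log (x)_i$ on $\Simp$, they proved an $\Omega(L/T)$ lower bound whenever $d=\Omega(T^2)$.

For a given pair, the answer has to involve the dimension, since cutting-plane methods reach high accuracy in $\widetilde O(n)$ steps.\footnote{The notation $\widetilde O$ hides powers of logarithms of the dimension and of $T$ or the inverse relative accuracy.} Entropy resists acceleration for about $\sqrt n$ steps. This leaves the whole range between $\sqrt n$ and $n$, and leads to the following question.

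\begin{mdframed}
\begin{center}
\emph{For how many steps can a given prox-function in dimension $n$ resist acceleration?}
\end{center}
\end{mdframed}

\paragraph{Our results.}
We answer this question for the following class of prox-functions, on all domains.

\begin{definition}
\label{def:regular}
Let $\gamma\ge0$. A prox-function $\phi$ is \emph{$\gamma$-regular} if
\begin{equation}
\label{eq:regular}
\Hess\big((1-\alpha)x+\alpha z\big)\preceq(1-\alpha)^{-\gamma}\,\Hess(x)
\qquad\forall x\in\intr X,\; z\in X,\;\alpha\in[0,1).
\end{equation}
\end{definition}

The Hessian of a regular prox-function may blow up at the boundary and may be degenerate. The Shannon, Tsallis, Burg, and von Neumann entropies are $2$-regular, as are the log-determinant and all hyperbolic barriers. Regularity is preserved under sums, affine substitutions, and restrictions; see Section~\ref{sec:regular}. Below, $\Risk_\phi(T,L)$ is the minimax error on $\Rel_\phi(L)$ of deterministic methods that make $T$ queries; see Section~\ref{sec:model}.

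\begin{theorem}
\label{th:upper}
Let $\phi$ be a $\gamma$-regular prox-function of range at most $D$ on a convex body $X\subset\R^n$. For every $0<\veps\le LD$, there is a deterministic method that finds an $\veps$-minimizer of any $f\in\Rel_\phi(L)$ with at most
\[
C_\gamma\left(\frac{nLD}{\veps}\right)^{1/3}\log^{C}\left(\frac{\e nLD}{\veps}\right)
\]
queries. Here $C$ is a universal constant, and $C_\gamma$ depends only on $\gamma$. Moreover, for all $T\ge1$,
\begin{equation}
\label{eq:upper}
\Risk_\phi(T,L)\le C_\gamma\,\frac{nLD}{T^3}\,\log^C(\e nT).
\end{equation}
\end{theorem}

The bound is attained by entropy, which is $1$-regular and has range $\log d$.

\begin{theorem}
\label{th:entropy}
If $T\ge1$ and $d\ge8(T+1)$, then the negative entropy on $\Simp$ satisfies
\[
\Risk_h(T,L)\ge\frac{L}{896}\min\left\{\frac1{T+1},\ \frac{d}{(T+1)^3}\right\}.
\]
\end{theorem}

One might suspect that~\eqref{eq:upper} holds for every prox-function. It does not, and a standard prox-function is a counterexample. The \emph{hyperbolic entropy}~\cite{GHS20} on the unit $\ell_1$-ball $B_1^d\subset\R^d$ is
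\begin{equation}
\label{eq:hyp}
h_\beta(x)=\sum_{i=1}^d\left((x)_i\arsinh\frac{(x)_i}{\beta}-\sqrt{(x)_i^2+\beta^2}+\beta\right).
\end{equation}
It is real-analytic and strongly convex on $B_1^d$, and its range is at most $\log(3/\beta)$.

\begin{theorem}
\label{th:hyp}
Let $T\ge1$ and $\beta=d^{-2}$. If $d\ge6144\,\big[(T+1)(1+\log(T+1))\big]^{3/2}$, then
\[
\Risk_{h_\beta}(T,L)\ge\frac{L}{168(T+1)}.
\]
\end{theorem}

Several remarks are in order.
\begin{itemize}
\item[R1.] Mirror descent needs $O(LD/\veps)$ queries, and the center-of-gravity method needs $\widetilde O(n)$.\footnote{Both are run after the preprocessing in Section~\ref{sec:method}. Mirror descent is run on a slightly shrunken copy of the domain, which keeps its queries interior.} Hence, for each $\gamma\ge1$, the worst-case complexity over all $n$-dimensional bodies and all $\gamma$-regular prox-functions is, up to logarithmic factors,
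\[
\min\left\{\frac{LD}{\veps},\ \left(\frac{nLD}{\veps}\right)^{1/3},\ n\right\}.
\]
Entropy on the simplex is the hardest regular prox-function in all three regimes.

\item[R2.] Barriers have infinite range, and their domains may be unbounded. Given a bound $D_\phi(x^\star,x_0)\le D$ for a minimizer $x^\star$, apply Theorem~\ref{th:upper} to $D_\phi(\cdot,x_0)$ on the Bregman ball $\{D_\phi(\cdot,x_0)\le D\}$. This covers the logarithmic barrier, which was singled out in~\cite{AO26}. Note that $n$ is the number of variables. The number of facets, or the size of a matrix inequality, enters only through $D$.

\item[R3.] A regular prox-function resists acceleration for at most $\widetilde O(\sqrt n)$ steps, whereas $h_\beta$ does so for about $n^{2/3}$ steps. The same is true of the classical $\ell_1$ prox-function $\|x\|_p^p/(p(p-1))$ with $p=1+1/\log d$, because $|s|^{p-2}\ge\e^{-2}(s^2+\beta^2)^{-1/2}$. We do not determine the exact threshold for arbitrary prox-functions; up to logarithms, it lies between $n^{2/3}$ and $n$.

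\item[R4.] Theorem~\ref{th:upper} counts oracle calls. Between queries, the method integrates against known log-concave densities, and we make no claim about its arithmetic cost.
\end{itemize}

\paragraph{Summary of the approach.}
The method is an accelerated level method that works in phases. Within a phase, all iterates keep a constant weight on an anchor point $\bar x$. By~\eqref{eq:regular}, the objective is then smooth in the Euclidean norm defined by $\Hess(\bar x)$. The rate of a phase is $W^2/T^3$, where $W$ is the Gaussian width of the localization set in this norm.

The difficulty is that the anchor must be nearly optimal, so it may approach the boundary, where the Hessian blows up. We resolve this with a notion of \emph{deep points} of the localization set: averages of barycenters of exponentially tilted measures. Our main technical result is that the width, measured at any deep point, is $\widetilde O(\sqrt{nD})$, however close that point is to the boundary. Its proof uses the $MM^*$-estimate for non-symmetric convex bodies~\cite{BK25,Mil15}. Deep points form a convex set, and we give a rule for selecting them that moves slowly as the localization set shrinks. Therefore the output of each phase is again deep, and can anchor the next phase.

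\paragraph{Related work.}
Accelerated Bregman methods were studied in~\cite{HRX21} and, more recently, in~\cite{Sci26,YTT26}. Their faster rates depend on triangle scaling or on other additional geometric constants and conditions. For $\gamma=2$, inequality~\eqref{eq:regular} is the long-step Hessian estimate from the theory of interior-point methods~\cite{Gul97,NT97}.

Closest to our method are the works of Loginov et al.~\cite{Log26} and Mart\'inez-Rubio et al.~\cite{MBGM26}, which obtained the rate $\widetilde O(T^{-3})$ for \emph{Euclidean-smooth} functions on the $\ell_1$-ball. From~\cite{Log26} we take the accelerated level iteration (cf.~\cite{Lan15}) that rejects long moves. We also take the Gaussian integration by parts that bounds the movement of Steiner points, which goes back to~\cite{BKLLS20}. These results do not suffice here, even on the simplex. Restricting to $(x)_i\gtrsim\veps/(Ld)$ makes an entropy-smooth function Euclidean-smooth and gives $\widetilde O((dL^2/\veps^2)^{1/3})$ queries, which never improves on $\min\{L/\veps,d\}$. The new ingredients are the deep points, the bound on their width, and a selection rule that preserves depth.

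Our lower bounds use resisting oracles with shifted coordinate atoms, as in~\cite{GN15,AO26}. Theorem~\ref{th:entropy} uses the atoms of~\cite{AO26} with a smaller slope, and is included to show that Theorem~\ref{th:upper} is sharp. Theorem~\ref{th:hyp} needs an additional penalty on unexplored coordinates, inspired by the wall function of~\cite{BJLLS19}.

\paragraph{Roadmap.}
Section~\ref{sec:blocks} discusses regularity and the oracle model, and recalls facts from convex geometry. Theorem~\ref{th:upper} is proved in Section~\ref{sec:upper}, and Theorems~\ref{th:entropy}--\ref{th:hyp} in Section~\ref{sec:lower}.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, and $(x)_i$ for the $i$th entry of $x$. For a convex body $K$, we denote its support function by $h_K$; if $0\in\intr K$, its gauge and polar are $\|\cdot\|_K$ and $K^\circ$. We set
\[
|\xi|_K:=\max_{z,z'\in K}\ip{\xi}{z-z'},
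\]
which is the norm with unit ball $(K-K)^\circ$. The least number of translates of $B$ that cover $A$ is $\cN(A,B)$. The Euclidean unit ball is $B_2$, and $\Gamma$ is a standard Gaussian vector in $\R^n$. The constants $C$ and $C_\gamma$ may change from line to line.

\section{Building blocks}
\label{sec:blocks}

\subsection{Regular prox-functions}
\label{sec:regular}

Condition~\eqref{eq:regular} weakens as $\gamma$ grows. It is clearly preserved by nonnegative linear combinations, affine substitutions, addition of affine functions, and restriction to smaller bodies. Here are the basic examples.
\begin{itemize}
\item Convex quadratics are $0$-regular. On the orthant, $\sum_i\psi((x)_i)$ with $\psi''(s)=s^{-\gamma}$ is $\gamma$-regular. This includes the Shannon ($\gamma=1$), Burg ($\gamma=2$), and Tsallis entropies.
\item The Hessian form of $\tr(Z\log Z)$ in a direction $V$ is $\int_0^\infty\tr\big[(V(Z+sI)^{-1})^2\big]\,ds$, and that of $-\log\det Z$ is the integrand at $s=0$. Both functions are $2$-regular, since $Z'\succeq(1-\alpha)Z$ implies $(Z'+sI)^{-1}\preceq(1-\alpha)^{-1}(Z+sI)^{-1}$.
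\item The barrier $-\log p$ of a hyperbolic polynomial $p$ is $2$-regular on its hyperbolicity cone~\cite{Gul97}.
\item If $\phi$ is $C^3$ and $D_\phi(z,\cdot)$ is convex for every $z$, then $\phi$ is $1$-regular. In particular, this holds if $D_\phi$ is jointly convex. Indeed, with $x_\alpha=(1-\alpha)x+\alpha z$, the derivative of $(1-\alpha)\Hess(x_\alpha)$ in $\alpha$ is $-\Hess(x_\alpha)+\nabla^3\phi(x_\alpha)[z-x_\alpha]$. This is minus the Hessian of $D_\phi(z,\cdot)$ at $x_\alpha$.
\end{itemize}
Conversely, regularity gives a weak form of convexity of the divergence in its second argument.

\begin{lemma}
\label{lem:convex}
If $\phi$ is $\gamma$-regular, then for every $z\in X$ the following function is convex on $\intr X$:
\[
\Psi_z(x):=\ip{\nabla\phi(x)}{x-z}+(\gamma-2)\phi(x).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:regular}, the function $x\mapsto\alpha^{-1}\big[\phi(x)-(1-\alpha)^{\gamma-2}\phi((1-\alpha)x+\alpha z)\big]$ has a positive-semidefinite Hessian. It converges pointwise to $\Psi_z$ as $\alpha\downarrow0$.
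\end{proof}

\subsection{Oracle complexity model}
\label{sec:model}

We use the model of~\cite{NY83}, with interior queries as in~\cite{AO26}. A deterministic $T$-step method knows $X$, $\phi$, and $L$. It chooses $y_1,\dots,y_T\in\intr X$ sequentially, receives $(f(y_t),\nabla f(y_t))$ after each choice, and returns $y_{T+1}\in X$. Each point is an arbitrary function of the preceding answers. We set
\[
\Risk_\phi(T,L):=\inf_{\text{$T$-step methods}}\ \sup_{f\in\Rel_\phi(L)}\ \big\{f(y_{T+1})-f^\star\big\},\qquad f^\star:=\min_Xf.
\]
By scaling, $\Risk_\phi(T,L)=L\,\Risk_\phi(T,1)$.

\subsection{Facts from convex geometry}
\label{sec:geometry}

We use the following known results.
\begin{itemize}
\item[(G1)] \emph{$MM^*$-estimate.} There are universal constants $C_0,c_0\ge1$ with the following property. Put $\Lambda_n:=C_0\log^{c_0}(\e n)$. Every convex body in $\R^n$ with barycenter at the origin has an invertible linear image $Q$ such that
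\[
\E\|\Gamma\|_Q\cdot\E h_Q(\Gamma)\le n\Lambda_n.
\]
This holds in the isotropic position, by the $M$-bound of Bizeul and Klartag~\cite{BK25} and the $M^*$-bound of E.~Milman~\cite{Mil15}.

\item[(G2)] \emph{Sudakov's inequality, its dual, and its reverse}~\cite{AGM15,Ver18}. For a symmetric convex body $P$ and $s>0$,
\[
\log\cN(P,sB_2)\le C\,\frac{(\E h_P(\Gamma))^2}{s^2},\qquad
\log\cN(B_2,sP)\le C\,\frac{(\E\|\Gamma\|_P)^2}{s^2},
\]
and $(\E h_P(\Gamma)^2)^{1/2}\le C\log(\e n)\,\sup_{s>0}s\sqrt{\log\cN(P,sB_2)}$.

\item[(G3)] \emph{Duality of metric entropy}~\cite{AMS04}. For a symmetric convex body $P$ and a centered ellipsoid $\cE$, one has $\log\cN(P,\cE)\le C\log\cN(\cE^\circ,C^{-1}P^\circ)$.

\item[(G4)] \emph{Log-concave densities.} Let $\rho$ be a log-concave density on $\R^n$ with mean zero. Then $\sup\rho\le\e^n\rho(0)$~\cite{Fra97}. Moreover,
\[
Q_\rho:=\Big\{v:\ (n+1)\int_0^\infty r^n\rho(rv)\,dr\ge\rho(0)\Big\}
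\]
is a convex body with barycenter at the origin; see~\cite{Bal88} and~\cite[Sec.~2.5]{BGVV14}.
\end{itemize}

They yield a covering estimate at the mean of a log-concave measure.

\begin{lemma}
\label{lem:cover}
Let $K$ be a convex body and $a\ge1$. Let $c$ be the mean of a log-concave density on $K$ whose maximum and minimum over $K$ have ratio at most $\e^{an}$. Then $S:=(K-c)\cap(c-K)$ satisfies
\[
\log\cN\big(S^\circ,\,t(K-K)^\circ\big)\le\frac{Can\Lambda_n}{t}\qquad\forall t>0.
\]
\end{lemma}

\begin{proof}
We may assume $c=0$. Let $\rho$ be the density and $Q=Q_\rho$. We claim that
\begin{equation}
\label{eq:ball}
(\e a)^{-1}K\subseteq Q\subseteq\e K.
\end{equation}
If $z\in K$, log-concavity gives $\rho\ge\e^{-n}\rho(0)$ on the segment $[0,z/a]$. Integrating over $r\in[0,\e]$ shows that $z/(\e a)\in Q$. If $0\ne v\in Q$ and $R=\max\{r:rv\in K\}$, then $\rho(0)\le R^{n+1}\e^n\rho(0)$ by (G4), so $R\ge1/\e$. This proves~\eqref{eq:ball}.

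The statement is linearly invariant, so we may assume that $Q$ satisfies (G1). Put $P=Q\cap(-Q)$, $m=\E\|\Gamma\|_P$, and $m^*=\E h_{Q-Q}(\Gamma)$; then $mm^*\le4n\Lambda_n$. By (G2) with $s^2=tm/m^*$,
\[
\log\cN\big(P^\circ,t(Q-Q)^\circ\big)\le\log\cN(P^\circ,sB_2)+\log\cN\big(sB_2,t(Q-Q)^\circ\big)\le\frac{Cmm^*}{t}.
\]
Finally, \eqref{eq:ball} gives $S^\circ\subseteq\e P^\circ$ and $(Q-Q)^\circ\subseteq\e a(K-K)^\circ$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}
\label{sec:upper}

Adding to $\phi$ a positive-definite quadratic of range at most $D$ preserves regularity and enlarges $\Rel_\phi(L)$. After rescaling $\phi$ and $f$, we may therefore assume throughout this section that
\begin{equation}
\label{eq:normal}
L=1,\qquad 0\le\phi\le1,\qquad\Hess\succ0,\qquad\gamma\ge2.
\end{equation}
We write $\|v\|_x^2=\ip{\Hess(x)v}{v}$. By convexity and~\eqref{eq:normal},
\begin{equation}
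\label{eq:oneside}
\ip{\nabla\phi(x)}{z-x}\le1\qquad\forall x\in\intr X,\ z\in X.
\end{equation}
We introduce deep points in Section~\ref{sec:deep} and bound the width at such points in Section~\ref{sec:width}. Section~\ref{sec:move} gives the selection rule, and Section~\ref{sec:method} the method.

\subsection{Deep points}
\label{sec:deep}

For a convex body $K\subseteq X$ and $\xi\in\R^n$, let $c(K,\xi)$ be the mean of the probability measure on $K$ with density proportional to
\[
\exp\big(\ip{\xi}{z}-n\phi(z)\big).
\]

\begin{definition}
\label{def:deep}
A point $x$ is \emph{deep} for a convex body $K\subseteq X$ if $x=\E\,c(K',\xi)$ for some random pair $(K',\xi)$ with the following properties: $K'$ takes finitely many values, each of them a convex body with $K\subseteq K'\subseteq X$; and $\E|\xi|_{K'}\le n$.
\end{definition}

Deep points lie in $\intr X$, but need not lie in $K$. By taking mixtures, a convex combination of points that are deep for $K$ is deep for $K$. A point that is deep for $K$ is also deep for every smaller body.

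At a deep point, the inequality opposite to~\eqref{eq:oneside} holds over $K$.

\begin{lemma}
\label{lem:central}
If $x$ is deep for $K$, then $\ip{\nabla\phi(x)}{x-z}\le\gamma$ for all $z\in K$.
\end{lemma}

\begin{proof}
Fix $z\in K$ and condition on $(K',\xi)$. Put $U=n\phi-\ip{\xi}{\cdot}$, and let $Y$ have density proportional to $\e^{-U}$ on $K'$. Let $Y_\alpha=(1-\alpha)Y+\alpha z$. Since $(1-\alpha)K'+\alpha z\subseteq K'$, a change of variables gives
\[
\E\exp\big(U(Y)-U(Y_\alpha)\big)\le(1-\alpha)^{-n}.
\]
By Jensen's inequality, $\E[U(Y)-U(Y_\alpha)]\le-n\log(1-\alpha)$. Divide by $\alpha$ and let $\alpha\downarrow0$. Since $U$ is convex and bounded, monotone convergence gives $\E\ip{\nabla U(Y)}{Y-z}\le n$. Thus
\[
\E\ip{\nabla\phi(Y)}{Y-z}\le1+|\xi|_{K'}/n.
\]
Now remove the conditioning. Then $\E Y=x$ and $\E\Psi_z(Y)\le2+(\gamma-2)=\gamma$. By Lemma~\ref{lem:convex}, $\Psi_z(x)\le\gamma$. The claim follows since $(\gamma-2)\phi(x)\ge0$.
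\end{proof}

\subsection{Bounding the width}
\label{sec:width}

The following estimate is the core of the proof.

\begin{proposition}
\label{prop:width}
There is a constant $C_\gamma$ such that, if $x$ is deep for $K$, then
\[
\Big(\E\,\big|\Hess(x)^{1/2}\Gamma\big|_K^2\Big)^{1/2}\le W:=C_\gamma\sqrt{n\Lambda_n}\,\log(\e n).
\]
\end{proposition}

We compare the local norm with the largest symmetric body around $x$ that fits in $X$, namely
\[
S_x:=\{v:\ x+v\in X,\ x-v\in X\}.
\]
The next lemma shows that on $K-K$, the \emph{square} of the local norm grows only linearly in the gauge of $S_x$.

\begin{lemma}
\label{lem:interp}
If $x$ is deep for $K$ and $t>0$, then $\|v\|_x^2\le C_\gamma t$ for all $v\in tS_x\cap(K-K)$.
\end{lemma}

\begin{proof}
\proofstep{1}. Let $u\in S_x$. For $|s|<1$, the point $x$ is the midpoint of $x\pm su$, so~\eqref{eq:regular} gives
\begin{equation}
\label{eq:hess-lower}
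\Hess(x+su)\succeq2^{-\gamma}\,\Hess(x).
\end{equation}
Integrating twice, $2\ge\phi(x+u)+\phi(x-u)-2\phi(x)\ge2^{-\gamma}\|u\|_x^2$. Hence $\|u\|_x^2\le2^{\gamma+1}$.

\proofstep{2}. We claim that $|\nabla\phi(y)|_K\le C_\gamma$ for $y=x+u/2$. Fix $z\in K$. For $s\in[0,\frac12]$, put $x_s=(1-s)x+sz$ and $y_s=(1-s)y+sz$. The point $y_s$ is the midpoint of $x_s$ and $(1-s)(x+u)+sz\in X$. Thus, by~\eqref{eq:regular},
\[
\Hess(y_s)\preceq2^\gamma\,\Hess(x_s)\preceq4^\gamma\,\Hess(x).
\]
Together with step~\proofstep{1}, this gives $\|z-y\|_{y_s}^2\le2^{\gamma+1}\|z-x\|_{x_s}^2+8^\gamma$. By~\eqref{eq:oneside} and Lemma~\ref{lem:central},
\[
\int_0^{1/2}\|z-x\|_{x_s}^2\,ds=2\ip{\nabla\phi(x_{1/2})}{z-x_{1/2}}+\ip{\nabla\phi(x)}{x-z}\le2+\gamma.
\]
Using~\eqref{eq:oneside} once more,
\[
\ip{\nabla\phi(y)}{y-z}=2\ip{\nabla\phi(y_{1/2})}{y-y_{1/2}}+\int_0^{1/2}\|z-y\|_{y_s}^2\,ds\le C_\gamma.
\]
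Since also $\ip{\nabla\phi(y)}{z'-y}\le1$ for all $z'\in K$, the claim follows.

\proofstep{3}. Apply step~\proofstep{2} to $\pm u$, where $u=v/t\in S_x$. Since $v\in K-K$, we get from~\eqref{eq:hess-lower} that
\[
2C_\gamma\ge\ip{\nabla\phi(x+u/2)-\nabla\phi(x-u/2)}{v}=\frac1t\int_{-1/2}^{1/2}\|v\|_{x+su}^2\,ds\ge\frac{2^{-\gamma}}{t}\,\|v\|_x^2.\qedhere
\]
\end{proof}

Next we extend Lemma~\ref{lem:cover} from a single barycenter to an average of barycenters. This step is the reason for working with polar bodies.

\begin{lemma}
\label{lem:cover-deep}
If $x$ is deep for $K$, then $\log\cN\big(S_x^\circ,\,t(K-K)^\circ\big)\le Cn\Lambda_n/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Write $x=\E c$ with $c=c(K',\xi)$, as in Definition~\ref{def:deep}. Let $g_1,\dots,g_J\in S_x^\circ$ satisfy $|g_i-g_j|_K>t$ for $i\ne j$. For each $g$, the function $y\mapsto h_{S_y}(g)=\max\{\ip{g}{v}:y\pm v\in X\}$ is nonnegative and concave. Therefore
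\[
\E h_{S_c}(g_j)\le h_{S_x}(g_j)\le1.
\]
By Markov's inequality, for each $j$ the event $\{h_{S_c}(g_j)\le4,\ |\xi|_{K'}\le4n\}$ has probability at least $\frac12$. Hence there is an outcome with $|\xi|_{K'}\le4n$ in which at least $J/2$ of the $g_j$ lie in $4S_c^\circ$.

For this outcome, Lemma~\ref{lem:cover} applies to $K'$ with $a=5$. We have $(K'-c)\cap(c-K')\subseteq S_c$ and $(K'-K')^\circ\subseteq(K-K)^\circ$, so
\[
J/2\le\cN\big(4S_c^\circ,\tfrac t2(K-K)^\circ\big)\le\e^{t_0/t},\qquad t_0:=Cn\Lambda_n.
\]
Taking a maximal separated family, we obtain $\cN(S_x^\circ,t(K-K)^\circ)\le2\e^{t_0/t}$.

It remains to remove the factor $2$. For $t=t_0$, five translates cover $S_x^\circ$, hence every segment $[-g,g]\subseteq S_x^\circ$. Thus $|g|_K\le5t_0$ on $S_x^\circ$, and the covering number equals $1$ for $t\ge5t_0$. For $t<5t_0$, we have $\log2+t_0/t\le5t_0/t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
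Let $\cE=\{v:\|v\|_x\le1\}$. Lemma~\ref{lem:interp} states that $tS_x\cap(K-K)\subseteq\sqrt{C_\gamma t}\,\cE$. Taking polars,
\[
\cE^\circ\subseteq\sqrt{C_\gamma t}\,\conv\big(t^{-1}S_x^\circ\cup(K-K)^\circ\big)\subseteq\sqrt{C_\gamma t}\,\big(t^{-1}S_x^\circ+(K-K)^\circ\big).
\]
Hence $\cN\big(\cE^\circ,2\sqrt{C_\gamma t}\,(K-K)^\circ\big)\le\cN\big(S_x^\circ,t(K-K)^\circ\big)$ for all $t>0$. By Lemma~\ref{lem:cover-deep} and (G3),
\[
\log\cN(K-K,\,s\cE)\le\frac{C_\gamma n\Lambda_n}{s^2}\qquad\forall s>0.
\]
Now apply the last inequality in (G2) to $P=\Hess(x)^{1/2}(K-K)$.
\end{proof}

\subsection{A slowly moving deep point}
\label{sec:move}

Fix a point $\bar x$ that is deep for a body $K_0\subseteq X$, and put $H=\Hess(\bar x)$. For convex bodies $K\subseteq K_0$, define
\begin{equation}
\label{eq:selector}
s(K):=\E\,c(K,\xi)\in K,\qquad\xi:=\frac nW\,H^{1/2}\Gamma.
\end{equation}
By Proposition~\ref{prop:width}, $\E|\xi|_K\le(\E|\xi|_{K_0}^2)^{1/2}\le n$. Hence \emph{$s(K)$ is deep for $K$}. The next proof adapts the argument for Steiner points in~\cite{BKLLS20,Log26}, with a log-partition function in place of the support function.

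\begin{lemma}
\label{lem:move}
Let $K_0\supseteq K_1\supseteq\dots\supseteq K_N$ be convex bodies with $\vol K_N\ge\e^{-bn}\vol K_0$. Then
\[
\sum_{t=1}^N\|s(K_t)-s(K_{t-1})\|_{\bar x}\le M:=2W(2+b)\sqrt{\log(2N)}.
\]
\end{lemma}

\begin{proof}
Regard $V_t:=\log\int_{K_t}\exp(\ip{\xi}{z}-n\phi(z))\,dz$ as a function of $\Gamma$. It is smooth and Lipschitz, with gradient $(n/W)H^{1/2}c(K_t,\xi)$. Gaussian integration by parts gives
\[
H^{1/2}s(K_t)=\frac Wn\,\E[\Gamma V_t].
\]
Let $u_t$ be a unit vector in the direction of $H^{1/2}(s(K_{t-1})-s(K_t))$. Since $V_{t-1}\ge V_t$ pointwise, the sum in question equals
\[
\frac Wn\,\E\sum_{t=1}^N\ip{u_t}{\Gamma}(V_{t-1}-V_t)\le\frac Wn\,\E\Big[\max_{t}|\ip{u_t}{\Gamma}|\cdot(V_0-V_N)\Big].
\]
From $\E\exp(\ip{u_t}{\Gamma}^2/4)=\sqrt2$ we get $\E\max_t\ip{u_t}{\Gamma}^2\le4\log(2N)$. The exponent in $V_t$ varies by at most $|\xi|_{K_0}+n$ over $K_0$, so $0\le V_0-V_N\le|\xi|_{K_0}+n+bn$. The $L_2$-norm of this bound is at most $n(2+b)$, and the Cauchy--Schwarz inequality finishes the proof.
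\end{proof}

\subsection{The method}
\label{sec:method}

Let $\veps\in(0,1]$. We denote by $f_y(z):=f(y)+\ip{\nabla f(y)}{z-y}$ the tangent obtained from a query at $y$.

\proofstep{1}: \emph{Preprocessing.}
Query $y_0=c(X,0)$, which is deep for $X$. By Lemma~\ref{lem:central}, $D_\phi(\cdot,y_0)\le\gamma+1$, so
\begin{equation}
\label{eq:first}
f_{y_0}\le f\le f_{y_0}+\gamma+1\quad\text{on }X.
\end{equation}
Let $\ell_0=\min_Xf_{y_0}$, and replace $X$ with the convex body $\{z\in X:f_{y_0}(z)\le\ell_0+\gamma+1\}$. This body contains all minimizers, and~\eqref{eq:regular} and~\eqref{eq:normal} still hold on it. From now on,
\[
\ell_0\le f\le\ell_0+G\quad\text{on }X,\qquad G:=2(\gamma+1).
\]
Put $b=\log(G/\veps)$. By convexity, the set $\{f\le f^\star+\veps\}$ contains $x^\star+(\veps/G)(X-x^\star)$ for a minimizer $x^\star$. Its volume is therefore at least $\e^{-bn}\vol X$. Let $N\ge2$ be the least integer such that
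\begin{equation}
\label{eq:N}
N^3\ge12\cdot4^\gamma M^2/\veps,
\end{equation}
with $M$ as in Lemma~\ref{lem:move}. Then $N\le C_\gamma(n/\veps)^{1/3}\log^C(\e n/\veps)$.

\proofstep{2}: \emph{One phase.}
Fix a level $\ell\ge\ell_0$. A phase starts from a convex body $K_0$ with $\{f\le\ell\}\subseteq K_0\subseteq X$, and an anchor $\bar x$ that is deep for $K_0$. Define $s(\cdot)$ by~\eqref{eq:selector}, and put $\theta=1/N$, $x_0=\bar x$, and $s_0=s(K_0)$. For $t=1,\dots,N$:
\begin{enumerate}
\item[(a)] Query $y_t=(1-\theta)x_{t-1}+\theta s_{t-1}$, and let $K_t=K_{t-1}\cap\{f_{y_t}\le\ell\}$.
\item[(b)] If $\vol K_t<\e^{-bn}\vol X$, \emph{abort}. Otherwise let $s_t=s(K_t)$.
\item[(c)] If $\|s_t-s_{t-1}\|_{\bar x}\le2M/N$, accept the step and let $x_t=(1-\theta)x_{t-1}+\theta s_t$. Otherwise let $x_t=x_{t-1}$.
\end{enumerate}
Every $K_t$ contains $\{f\le\ell\}$. So by step~\proofstep{1}, an abort certifies that $\ell<f^\star+\veps$.

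Suppose that the phase does not abort. The points $\bar x,s_1,\dots,s_N$ are all deep for $K_N$. Hence so is their convex combination $x_N$, and the pair $(K_N,x_N)$ can start a new phase. We claim that
\begin{equation}
\label{eq:phase}
(f(x_N)-\ell)_+\le\e^{-1/2}(f(\bar x)-\ell)_++\veps/6.
\end{equation}
Consider an accepted step. Each point of $[y_t,x_t]$ is a convex combination of $\bar x$ and a point of $X$, with weight at least $(1-\theta)^N\ge\frac14$ on $\bar x$. By~\eqref{eq:regular}, $\Hess\preceq4^\gamma H$ on this segment, whence
\[
D_\phi(x_t,y_t)\le\frac{4^\gamma}{2}\,\theta^2\|s_t-s_{t-1}\|_{\bar x}^2\le\frac{2\cdot4^\gamma M^2}{N^4}\stackrel{\eqref{eq:N}}{\le}\frac{\veps}{6N}.
\]
Since $f_{y_t}(x_{t-1})\le f(x_{t-1})$ and $f_{y_t}(s_t)\le\ell$, relative smoothness gives
\[
f(x_t)-\ell\le f_{y_t}(x_t)-\ell+D_\phi(x_t,y_t)\le(1-\theta)(f(x_{t-1})-\ell)+\frac{\veps}{6N}.
\]
By Lemma~\ref{lem:move}, at least $N/2$ steps are accepted. This proves~\eqref{eq:phase}.

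\proofstep{3}: \emph{Testing a level.}
Start from $K_0=X$ and $\bar x=c(X,0)$, and run $\lceil2\log(2G/\veps)\rceil$ consecutive phases with the same $\ell$. Either some phase aborts, so that $\ell<f^\star+\veps$, or by~\eqref{eq:phase} the final point $x$ satisfies
\[
f(x)-\ell\le\frac\veps2+\frac{\veps}{6(1-\e^{-1/2})}\le\veps.
\]

\proofstep{4}: \emph{Bisection.}
Maintain an interval $[\ell_-,\ell_+]$ with $\ell_-\le f^\star+\veps$, together with a point of value at most $\ell_++\veps$. Initially, take $[\ell_0,\ell_0+G]$ and any point of $X$. Test the midpoint. It becomes the new $\ell_-$ if the test aborts, and the new $\ell_+$ otherwise. After $\lceil\log_2(G/\veps)\rceil$ tests, the stored point has error at most $3\veps$. The total number of queries is $O(N\log^2(2G/\veps))$. Undoing the normalization~\eqref{eq:normal} proves the first claim of Theorem~\ref{th:upper}.

For~\eqref{eq:upper}, apply this claim with $\veps$ equal to the right-hand side of~\eqref{eq:upper}, with sufficiently large constants. If this $\veps$ exceeds $LD$, one query suffices: return a minimizer of $f_{y_0}$ and use~\eqref{eq:first}.
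\qed

\section{Lower bounds}
\label{sec:lower}

Both lower bounds concern a prox-function $\phi(x)=\sum_i\psi((x)_i)$ with $\psi''=1/r$, where
\[
r(s)=s\quad\text{for }(\Simp,h),\qquad\qquad r(s)=\sqrt{s^2+\beta^2}\quad\text{for }(B_1^d,h_\beta).
\]
In both cases $r$ is convex and $1$-Lipschitz, and $r''\le1/r$.

\subsection{Hard instances and their properties}
\label{sec:instances}

An instance is built from finitely many \emph{terms}. Term $k$ consists of a coordinate $i_k\in[d]$ and an interval $[p_k,q_k]$ of length at most $1$. Each coordinate is used by at most two terms. For $b\in\R$ and $v\in\prod_k[p_k,q_k]$, put $\pi_k(v_k)=(v_k-p_k)(q_k-v_k)\in[0,1]$ and
\[
\Phi(x;b,v):=b+\sum_k\Big[v_k\,(x)_{i_k}+\pi_k(v_k)\,r((x)_{i_k})\Big].
\]
This function is convex in $x$, and is a concave quadratic in $(b,v)$.

\begin{lemma}
\label{lem:smooth}
Let $\cG$ be a compact convex set of such pairs $(b,v)$, and let $f(x)=\max_{\cG}\Phi(x;\cdot)$. Then $f\in\Rel_\phi(14)$. If $y\in\intr X$ and $(\hat b,\hat v)$ attains the maximum at $y$, then $\nabla f(y)=\nabla_x\Phi(y;\hat b,\hat v)$.
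\end{lemma}

\begin{proof}
Clearly $f$ is convex and continuous, and $g=\nabla_x\Phi(y;\hat b,\hat v)$ is a subgradient at $y$. Fix $x\in X$ and $(b,v)\in\cG$. Put $\Delta_k=(x-y)_{i_k}$, $r_k=r((y)_{i_k})$, $\tau_k=|v_k-\hat v_k|\le1$, and $D_k=D_\psi((x)_{i_k},(y)_{i_k})$. We have three bounds:
\begin{align*}
\Phi(y;b,v)-f(y)&\le-\textstyle\sum_kr_k\tau_k^2,\\
[\Phi(x;b,v)-\Phi(y;b,v)]-[\Phi(x;\hat b,\hat v)-\Phi(y;\hat b,\hat v)]&\le\textstyle\sum_k2\tau_k|\Delta_k|,\\
\Phi(x;\hat b,\hat v)-\Phi(y;\hat b,\hat v)-\ip{g}{x-y}&\le\textstyle\sum_kD_k.
\end{align*}
The first follows from the optimality of $(\hat b,\hat v)$. The second holds since $\pi_k$ and $r$ are $1$-Lipschitz, and the third since $\pi_kr''\le\psi''$. Moreover,
\[
2\tau_k|\Delta_k|-r_k\tau_k^2\le\min\Big\{\frac{\Delta_k^2}{r_k},\,2|\Delta_k|\Big\}\le\frac{3\Delta_k^2}{r_k+|\Delta_k|}\le6D_k,
\]
because $\psi''\ge1/(r_k+|\Delta_k|)$ between $(y)_{i_k}$ and $(x)_{i_k}$. Add the three bounds and maximize over $(b,v)$ to get
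\[
0\le f(x)-f(y)-\ip{g}{x-y}\le7\sum_kD_k\le14D_\phi(x,y).
\]
This also shows that $f$ is differentiable at $y$, with gradient $g$.
\end{proof}

\paragraph{The resisting oracle.}
Fix a $T$-step method and put $m=T+1$. We treat its output $y_m$ as the point of round $m$. In round $t\in[m]$, after seeing $y_t$, we choose a coordinate $j_t$ from the set of \emph{fresh} coordinates
\[
F_t:=[d]\setminus\{j_1,\dots,j_{t-1}\},
\]
and a sign $\sigma_t$. For parameters $\eta,\delta>0$, we create a term on coordinate $j_t$ whose interval has endpoints $0$ and $-\eta\sigma_t$. The \emph{atom} $A_t$ is the pair $(b,v)$ with $b=-t\delta$, with value $-\eta\sigma_t$ on this term, and with zeros on all other terms. We then specify a compact convex set $\cG_t\ni A_1,\dots,A_t$, and pick a maximizer $\omega_t$ of $\Phi(y_t;\cdot)$ over $\cG_t$. If $t\le T$, we answer with the value and the gradient of $\Phi(\cdot\,;\omega_t)$ at $y_t$.

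Pairs are padded with zeros on the terms created later. This does not change $\Phi$, since $\pi_k(0)=0$ for those terms. Once all terms exist, define the \emph{score} of a pair $\omega$ in round $t$ as
\[
\Sigma_t(\omega):=\ip{\nabla_{(b,v)}\Phi(y_t;\omega_t)}{\omega}.
\]
Optimality of $\omega_t$ means that $\Sigma_t\le\Sigma_t(\omega_t)$ on $\cG_t$. Since $|\pi_k'|\le\eta$ for the term of an atom,
\begin{equation}
\label{eq:score}
\big|\Sigma_t(A_{t'})+t'\delta+\eta\sigma_{t'}(y_t)_{j_{t'}}\big|\le\eta^2\,r((y_t)_{j_{t'}})\qquad\forall t,t'\in[m].
\end{equation}

\begin{lemma}[Transcript consistency]
\label{lem:consistent}
Let $\cG$ be compact and convex. Suppose that for every $t\in[m]$,
\[
\omega_t\in\cG\subseteq\conv\big(\cG_t\cup\{A_{t'}:t'>t\}\big)
\qquad\text{and}\qquad
\Sigma_t(A_{t'})\le\Sigma_t(\omega_t)\quad\forall t'>t.
\]
Then $f=\max_{\cG}\Phi$ satisfies $f(y_t)=\max_{\cG_t}\Phi(y_t;\cdot)$ for all $t\in[m]$, and the method run on $f$ produces $y_1,\dots,y_m$.
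\end{lemma}

\begin{proof}
We have $\Sigma_t\le\Sigma_t(\omega_t)$ on $\cG$. By concavity, $\omega_t$ maximizes $\Phi(y_t;\cdot)$ over $\cG$. By Lemma~\ref{lem:smooth}, the answer in each round $t\le T$ was $(f(y_t),\nabla f(y_t))$. The claim follows by induction on $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:entropy}}

Set $\eta=\min\{\frac14,\frac{d}{16m^2}\}$ and $\delta=4\eta^2/d$. In round $t$, take $\sigma_t=1$, and let $j_t$ minimize $(y_t)_j$ over $j\in F_t$. Then $u_t:=(y_t)_{j_t}\le2/d$. Let $\cG_t=\conv\{A_1,\dots,A_t\}$ and $\cG=\cG_m$. For $t'>t$, we have $(y_t)_{j_{t'}}\ge u_t$, so~\eqref{eq:score} gives
\[
\Sigma_t(A_{t'})\le-(t+1)\delta-\eta(1-\eta)u_t\le-t\delta-\eta(1+\eta)u_t\le\Sigma_t(A_t)\le\Sigma_t(\omega_t).
\]
Hence Lemma~\ref{lem:consistent} applies. Since $d\ge8m$ and $\eta\le d/(16m^2)$,
\[
f(y_m)\ge\Phi(y_m;A_m)\ge-\frac{4m\eta^2}{d}-\frac{2\eta}{d}\ge-\frac{\eta}{2m}.
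\]
Let $z=\frac1m\sum_te_{j_t}$, where $e_j$ are the coordinate vectors. For any convex combination of atoms,
\[
\Phi\Big(z;\sum_t\lambda_tA_t\Big)\le\frac1m\sum_t\big(-\eta\lambda_t+\eta^2\lambda_t(1-\lambda_t)\big)\le-\frac{3\eta}{4m}.
\]
Thus the error on $f\in\Rel_h(14)$ is at least $\eta/(4m)$. Multiplying $f$ by $L/14$ proves the theorem.
\qed

\subsection{Proof of Theorem~\ref{th:hyp}}

On the simplex, the method can put mass $1/d$ on every fresh coordinate, and this is what limits the lower bound. On the $\ell_1$-ball we can penalize such queries with linear functions that match their signs. These \emph{walls} hardly affect a comparator with random signs. They push the typical fresh entry down to about $1/(d\sqrt m)$.

\proofstep{1}: \emph{Construction.}
Put $\Lambda=1+\log m$, so that $d\ge6144(m\Lambda)^{3/2}$. Set
\[
\eta=\frac14,\qquad B=\frac1{4m},\qquad\kappa=\frac1{16\sqrt{m\Lambda}},\qquad\bar\mu=\frac{8B}{\kappa}=32\sqrt{\frac\Lambda m},\qquad\delta=\frac{3\Lambda\bar\mu}{d}.
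\]
The bound on $d$ gives
\begin{equation}
\label{eq:params}
2m\delta\le\frac1{32m},\qquad\frac{\Lambda m}{d}\le\frac\kappa4,\qquad\kappa d\beta\le B.
\end{equation}
Before round $1$, create a term with interval $[-\kappa,\kappa]$ on every coordinate. For $w\in[-\kappa,\kappa]^d$, the \emph{wall} $R(w)$ is the pair with $b=-B$, with values $w$ on these terms, and with zeros on the terms of atoms.

In round $t$, let $\mu_t=\sum_{j\in F_t}r((y_t)_j)>0$. Choose $j_t\in F_t$ to minimize
\[
\sum_{s\le t}\frac{r((y_s)_j)}{(t-s+1)\mu_s}.
\]
The sum of this expression over $j\in F_t$ is at most $\sum_{s\le t}(t-s+1)^{-1}\le\Lambda$, and $|F_t|\ge d/2$. Therefore
\begin{equation}
\label{eq:light}
r((y_s)_{j_t})\le\frac{2\Lambda}{d}\,(t-s+1)\,\mu_s\qquad\forall s\le t.
\end{equation}
Draw $\sigma_t\in\{\pm1\}$ uniformly, independently of the past. Let $\cG_t$ be the convex hull of the atoms $A_1,\dots,A_t$, the earlier walls $R(w_1),\dots,R(w_{t-1})$, and all walls $R(w)$ with $w$ supported on $F_t$. The last family is convex, so $\omega_t$ can be written using just one of its members. Call this member $R(w_t)$. Finally, let
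\[
\cG=\conv\{A_1,\dots,A_m,R(w_1),\dots,R(w_m)\},\qquad f=\max_{\cG}\Phi.
\]

\proofstep{2}: \emph{Consistency.}
The inclusions in Lemma~\ref{lem:consistent} hold because the sets $F_t$ decrease. Since $|s|\le r(s)$ and $\eta+\eta^2\le\frac12$, inequalities~\eqref{eq:score} and~\eqref{eq:light} give
\begin{equation}
\label{eq:score2}
|\Sigma_t(A_{t'})+t'\delta|\le\frac{\Lambda}{d}\,(t'-t+1)\,\mu_t\qquad\forall t'\ge t.
\end{equation}
Let $t'>t$. If $\mu_t\le\bar\mu$, then $\Sigma_t(A_t)-\Sigma_t(A_{t'})\ge(t'-t)\delta-(t'-t+2)\delta/3\ge0$.

If $\mu_t>\bar\mu$, consider the vector $w$ with entries $\kappa\sign((y_t)_j)$ on $F_t$ and zeros elsewhere. We have $|s|\ge r(s)-\beta$, and $|\pi_k'|\le2\kappa$ on the wall terms. Hence, by~\eqref{eq:params},
\[
\Sigma_t(R(w))\ge-B+\kappa\big((1-2\kappa)\mu_t-d\beta\big)\ge\frac{\kappa\mu_t}{2}-2B\ge\frac{\kappa\mu_t}{4}\ge\frac{\Lambda m\mu_t}{d}\stackrel{\eqref{eq:score2}}{\ge}\Sigma_t(A_{t'}).
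\]
In both cases, some element of $\cG_t$ scores at least as high as $A_{t'}$. So Lemma~\ref{lem:consistent} applies, for every outcome of the signs.

\proofstep{3}: \emph{Lower bound at the output.}
By Lemma~\ref{lem:consistent}, $f(y_m)=\max_{\cG_m}\Phi(y_m;\cdot)$. If $\mu_m>\bar\mu$, the wall from step~\proofstep{2} gives $f(y_m)\ge-B+\kappa(\mu_m-d\beta)\ge0$. Otherwise, the atom $A_m$ and~\eqref{eq:light} give $f(y_m)\ge-m\delta-\eta\,r((y_m)_{j_m})\ge-2m\delta$. In either case, by~\eqref{eq:params},
\[
f(y_m)\ge-\frac1{32m}.
\]

\proofstep{4}: \emph{Upper bound at the comparator.}
Let $z=\frac1m\sum_t\sigma_te_{j_t}\in B_1^d$. Since $w_t$ is supported on $F_t$,
\[
m\ip{w_t}{z}\le\kappa+\sum_{t'>t}\sigma_{t'}(w_t)_{j_{t'}}.
\]
For $t'>t$, both $w_t$ and $j_{t'}$ are determined before $\sigma_{t'}$ is drawn. By Azuma's inequality, the last sum exceeds $\kappa\sqrt{2m\log(2m)}$ with probability at most $1/(2m)$. We can therefore fix an outcome of the signs in which
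\[
\ip{w_t}{z}\le\frac{\kappa}{m}\big(1+\sqrt{2m\Lambda}\big)\le\frac1{8m}\qquad\forall t\in[m].
\]
Consider any convex combination $\omega=\sum_t\lambda_tA_t+\sum_t\lambda_t'R(w_t)$. Using $r(1/m)\le2/m$ and $\sum_ir((z)_i)\le2$,
\[
\Phi(z;\omega)\le\sum_t\lambda_t\,\frac{-\eta+2\eta^2}{m}+\sum_t\lambda_t'\big(-B+\ip{w_t}{z}\big)+2\kappa^2\le-\frac1{8m}+\frac1{128m}.
\]
Together with step~\proofstep{3}, this shows that the error on $f\in\Rel_{h_\beta}(14)$ is at least $\frac{11}{128m}\ge\frac1{12m}$. Multiplying $f$ by $L/14$ completes the proof.
\qed

\begin{thebibliography}{99}
\small

\bibitem{AO26}
J.~M. Aguirre and D.~M. Ostrovskii.
Entropy-smooth convex optimization cannot be accelerated.
arXiv:2607.27476, 2026.

\bibitem{AMS04}
S.~Artstein, V.~Milman, and S.~J. Szarek.
Duality of metric entropy.
\emph{Annals of Mathematics}, 159(3):1313--1328, 2004.

\bibitem{AGM15}
S.~Artstein-Avidan, A.~Giannopoulos, and V.~D. Milman.
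\emph{Asymptotic Geometric Analysis, Part I}.
American Mathematical Society, 2015.

\bibitem{Bal88}
K.~Ball.
Logarithmically concave functions and sections of convex sets in $\R^n$.
\emph{Studia Mathematica}, 88(1):69--84, 1988.

\bibitem{BBT17}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem{BK25}
P.~Bizeul and B.~Klartag.
Distances between non-symmetric convex bodies: optimal bounds up to polylog factors.
arXiv preprint, 2025.

\bibitem{BGVV14}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou.
\emph{Geometry of Isotropic Convex Bodies}.
American Mathematical Society, 2014.

\bibitem{BJLLS19}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford.
Complexity of highly parallel non-smooth convex optimization.
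In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{BKLLS20}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke.
Chasing nested convex bodies nearly optimally.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem{DTAB22}
R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte.
Optimal complexity and certification of Bregman first-order methods.
\emph{Mathematical Programming}, 194:41--83, 2022.

\bibitem{Fra97}
M.~Fradelizi.
Sections of convex bodies through their centroid.
\emph{Archiv der Mathematik}, 69(6):515--522, 1997.

\bibitem{GHS20}
U.~Ghai, E.~Hazan, and Y.~Singer.
Exponentiated gradient meets gradient descent.
In \emph{Algorithmic Learning Theory}, 2020.

\bibitem{Gul97}
O.~G\"uler.
Hyperbolic polynomials and interior point methods for convex programming.
\emph{Mathematics of Operations Research}, 22(2):350--377, 1997.

\bibitem{GN15}
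C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
\emph{Journal of Complexity}, 31(1):1--14, 2015.

\bibitem{HRX21}
F.~Hanzely, P.~Richt\'arik, and L.~Xiao.
Accelerated Bregman proximal gradient methods for relatively smooth convex optimization.
\emph{Computational Optimization and Applications}, 79:405--440, 2021.

\bibitem{Lan15}
G.~Lan.
Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization.
\emph{Mathematical Programming}, 149:1--45, 2015.

\bibitem{Log26}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh.
The complexity of convex optimization with mismatched geometry.
arXiv:2609.32910, 2026.

\bibitem{LFN18}
H.~Lu, R.~M. Freund, and Y.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

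\bibitem{MBGM26}
D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina.
Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization.
arXiv:2609.21880, 2026.

\bibitem{Mil15}
E.~Milman.
On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies.
\emph{International Mathematics Research Notices}, 2015(11):3408--3423, 2015.

\bibitem{NY83}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{NT97}
Y.~Nesterov and M.~J. Todd.
Self-scaled barriers and interior-point methods for convex programming.
\emph{Mathematics of Operations Research}, 22(1):1--42, 1997.

\bibitem{Sci26}
D.~Scieur.
ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization.
arXiv:2609.38741, 2026.

\bibitem{Ver18}
R.~Vershynin.
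\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{YTT26}
Y.~Yamashita, S.~Takahashi, and A.~Takeda.
Accelerated Bregman proximal gradient methods from dual geometric perspectives.
arXiv:2609.34773, 2026.

\end{thebibliography}

\end{document}
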